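# A Multilevel Approach to Estimating Large Portfolio Variances with Unbounded Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the estimation of the minimum variance of a portfolio of $p$ assets from $n\le p$ observations, when the inverse covariance matrix has at most $s$ nonzero entries per row. The ratio consistency theorem of Caner, Ulasan, Callot and Önder (2017) requires the largest eigenvalue of the covariance matrix to be bounded, which rules out a market factor. We remove this requirement and determine the cost of removing it. Up to logarithmic factors, ratio consistency is possible if and only if $sp\ll n^{3/2}$. Below this threshold, a multilevel correction of nodewise regression has relative error at most $\sqrt{sp}/n$, again up to logarithms. Above it, no estimator recovers the minimum variance within any constant factor. When $p/n$ and $n^{3/2}/(sp)$ grow polynomially, our estimator attains the minimax rate up to logarithms; this rate equals $\sqrt{sp}/n$ for $p\ge sn$. We also find the consistency threshold under any given bound on the largest eigenvalue. The upper bounds extend to the whole Markowitz frontier and to returns with four moments.

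**Keywords:** high-dimensionality, minimum variance portfolio, precision matrix, diverging eigenvalues, minimax rate

**JEL Classification:** C13, C55, G11

## 1 Introduction

The smallest variance of a fully invested portfolio is $\Phi_G=1/(1_p'\Theta1_p)$, where $\Theta=\Sigma^{-1}$ is the precision matrix of excess returns. Caner, Ulasan, Callot and Önder (2017), henceforth CUCÖ, estimate it by plugging in the nodewise regression estimator $\hat\Theta$. A revised version of their paper appeared as Callot et al. (2021). If each row of $\Theta$ has at most $s$ nonzero entries, their Theorem 3.1 gives the relative error

$$O_p\big(s\sqrt{\log p/n}\big).\tag{1.1}$$

That theorem assumes that $\lambda_{\max}(\Sigma)$ is bounded. This forces $\Phi_G$ to be of order $1/p$, so that all risk is diversifiable. Sparsity itself has no such implication. For example, let $\Theta=\mathcal L+I/p$, where $\mathcal L$ is the Laplacian of a bounded-degree expander graph. Then $s$ is bounded, $\Sigma$ equals $1_p1_p'$ plus a matrix of bounded norm, and $\Phi_G=1$. These returns have a market factor, and the argument behind (1.1) yields only the diverging bound $p\sqrt{\log p/n}$.

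We drop the bound on $\lambda_{\max}(\Sigma)$ and put no factor structure in its place. There are three main results.

1. If $sp\log^3p=o(n^{3/2})$, a polynomial-time estimator has relative error $O_p(\sqrt{sp}\log^3p/n)$. The same estimator satisfies (1.1) under the assumptions of CUCÖ.
2. If $\lambda_{\max}(\Sigma)\le L\le\infty$, ratio consistency is governed, up to logarithms, by the single number $(s/\sqrt n)\min(L,p/n)$. It is possible when this number is small and impossible when it is large.
3. For $L=\infty$ we determine the minimax rate, up to logarithms, at all polynomial scales inside the consistent region. Our estimator attains it.

Earlier work handles diverging eigenvalues through factor models. Ding et al. (2021) prove sharp risk consistency for an estimated minimum variance portfolio, building on Fan et al. (2013). Caner et al. (2023) and Lee and Seregina (2024) combine factors with a sparse residual precision matrix. Chang et al. (2026) study interpolating portfolios with a fixed number of factors. These papers separate a small set of factors from the rest of the spectrum. We need no eigenvalue gap, and the number of diverging eigenvalues may exceed $n$. The two kinds of model are not nested.

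Another line of work estimates functionals of $\Theta$ directly. Janková and van de Geer (2017) debias single entries. Fan et al. (2019) obtain minimax rates for $\mu'\Theta\mu$ when $\Theta\mu$ is sparse. Chang and Kuchibhotla (2026) develop higher-order corrections for bilinear forms of $\Theta$. Hong et al. (2026) estimate quadratic forms consistently without sparsity, when $p/n$ converges and the spectrum is bounded above and below. To our knowledge, neither the $n^{3/2}$ threshold nor the rates below have appeared before.

Several of our tools are borrowed. Unbiased estimation of the terms of a matrix expansion goes back to Robins et al. (2008), who also truncate according to products of dimensions; see also Kong and Valiant (2018). Treating the smallest eigenvalues separately is the deflation idea of numerical linear algebra (Nicolaides, 1987). The lower bounds use moment matching, as in Lepski et al. (1999), and the information percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020).

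Section 2 defines the estimator. Section 3 contains the portfolio results and the lower bounds. Section 4 relaxes sub-Gaussianity, and Section 5 concludes. Proofs are in Appendices A–C.

Throughout, $p\ge n\to\infty$ and $\ell=\log p$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the spectral, Frobenius and largest-entry norms. We write $\|x\|_\Sigma^2=x'\Sigma x$, and $e_j$ for the $j$th unit vector. The constants $c,C$ may change between occurrences. Inequalities are asserted for large $n$, and $O_p$ statements are uniform over the laws considered.

## 2 The Multilevel Correction of Nodewise Regression

### 2.1 Method

Let $r_1,\dots,r_n$ be excess returns with mean $\mu$ and covariance $\Sigma$. We estimate $q(z)=z'\Theta z$ for $z=\zeta_11_p+\zeta_2\mu$, where $\zeta_1,\zeta_2$ are given. The global minimum variance needs only $z=1_p$.

A *batch* is a set of observations that is used once. It estimates $z$ by $\hat z=\zeta_11_p+\zeta_2\bar r$, where $\bar r$ is the batch mean. It estimates $\Sigma$ by averaging $x_tx_t'$ over the differences $x_t=(r_{2t}-r_{2t-1})/\sqrt2$. Both estimates are unbiased. Set

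$$\lambda=C_1\sqrt{\ell/n},\quad \epsilon=C_2s\lambda,\quad m=\lfloor c_mn/\ell^2\rfloor,\quad k=\lfloor c_km\rfloor,\quad \delta=M\epsilon p/k.$$

Here $M$ is the constant in the assumptions below. The large constants $C_1,C_2$ and the small constants $c_m,c_k,\delta_0$ depend only on $M$, and $\delta_0\le1/8$. The algorithm is as follows.

1. Let $\hat\Sigma$ be the covariance estimate from the first half of the sample. Run the nodewise regressions of Meinshausen and Bühlmann (2006) and van de Geer et al. (2014):
$$\hat C_j=\operatorname*{argmin}_{x:\,x_j=1}\{x'\hat\Sigma x+2\lambda\|x\|_1\},\quad \hat\tau_j^2=\hat C_j'\hat\Sigma\hat C_j+\lambda(\|\hat C_j\|_1-1),\quad\hat\Theta_j=\hat C_j/\hat\tau_j^2.$$
As in Yuan (2010), let $\tilde\Theta$ be a symmetric matrix minimizing $\max_j\|\tilde\Theta_j-\hat\Theta_j\|_1$.

2. Let $\theta_1\le\dots\le\theta_p$ and $\phi_1,\dots,\phi_p$ be the eigenvalues and orthonormal eigenvectors of $\tilde\Theta$. Put $V=[\phi_i]_{i\le k}$ and $W=[\sqrt{\theta_i}\phi_i]_{i>k}$. Index $i$ has *level* $a\ge1$ if $2^{a-1}k<i\le2^ak$. There are at most $C\ell$ levels, and level subscripts denote blocks.

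3. Cut the second half of the sample into batches of size $2m$. A *pass* consists of $J=\lceil20\ell\rceil$ iterations of
$$y_i=y_{i-1}+\tfrac12V(V'\check\Sigma_iV)^{-1}V'(\iota\hat z_i-\hat\Sigma_iy_{i-1}),\tag{2.1}$$
where $\check\Sigma_i,\hat z_i,\hat\Sigma_i$ come from three new batches. A pass with $\iota=1$ and $y_0=0$ returns a vector $\hat y$. A pass with $\iota=0$ and $y_0=W$ returns a matrix $\hat W$.

4. Using new batches and passes for every factor, form $\hat q_0=\hat z'\hat y$, two copies $\hat\alpha^{(1)},\hat\alpha^{(2)}$ of $\hat W'\hat z$, and $\lfloor\log_2m\rfloor$ copies $\hat R^{(i)}$ of $I-\hat W_1'\hat\Sigma\hat W_2$. Here $\hat W_1,\hat W_2$ come from two passes.

5. For a *path* of levels $a=(a_1,\dots,a_j)$ with $j\ge2$, define
$$b(a)=\prod_{i<j}\delta\,2^{-(a_i+a_{i+1})/2},\qquad v(a)=m^{-1/2}\,2^{(a_1+\dots+a_j)/2}.$$
Compute
$$\hat q(z)=\hat q_0+\hat\alpha^{(1)\prime}\hat\alpha^{(2)}+\sum_{a:\,v(a)\le b(a)}\hat\alpha^{(1)\prime}_{a_1}\hat R^{(1)}_{a_1a_2}\cdots\hat R^{(j-1)}_{a_{j-1}a_j}\hat\alpha^{(2)}_{a_j}.\tag{2.2}$$

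6. Let $\hat A$ be the point of $[1_p'\tilde\Theta1_p-p\epsilon,\ 1_p'\tilde\Theta1_p+p\epsilon]$ nearest to $\hat q(1_p)$, and put $\hat\Phi_G=1/\hat A$.

If $\delta>\delta_0$ or $k=0$, skip steps 2–5 and take $\hat A=1_p'\tilde\Theta1_p$. If any step is undefined, return zero; this has vanishing probability in all results below.

A path in (2.2) has $\sum_i a_i\le\log_2m$, so fewer than $m$ paths are used. The algorithm needs $O(\ell^2)$ batches, which are available when $c_m$ is small.

To see why the method works, define

$$Q=I-V(V'\Sigma V)^{-1}V'\Sigma,\quad q_0=z'V(V'\Sigma V)^{-1}V'z,\quad\alpha=(QW)'z,\quad R=I-(QW)'\Sigma(QW).$$

The columns of $QW$ are the portfolios in $W$, optimally hedged with those in $V$. Lemma A.1 shows that

$$q(z)=q_0+\alpha'\alpha+\sum_{j\ge2}\ \sum_{a_1,\dots,a_j}\alpha_{a_1}'R_{a_1a_2}\cdots R_{a_{j-1}a_j}\alpha_{a_j}.\tag{2.3}$$

Apart from factors $C^j$, a path contributes at most $b(a)$ in relative terms and can be estimated with error $v(a)$. The estimator keeps a path when estimating it costs less than ignoring it.

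### 2.2 Asymptotics

Fix a constant $M\ge1$.

**Assumption 1.** The returns are iid, and $\|x'(r_t-\mu)\|_{\psi_2}\le M\|x\|_\Sigma$ for all $x$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

**Assumption 2.** Each row of $\Theta$ has at most $s$ nonzero entries, and $s\sqrt{\ell/n}=o(1)$.

**Assumption 3.** $\lambda_{\min}(\Sigma)\ge1/M$ and $\max_j\Sigma_{jj}\le M$.

These follow from Assumptions 1–3 of CUCÖ. The difference is that $\lambda_{\max}(\Sigma)$ may now be of order $p$.

**Lemma 2.1.** *Under Assumptions 1–3, $P(\|\tilde\Theta-\Theta\|\le\epsilon)\to1$.*

This lemma is standard. We include its proof to show that $\lambda_{\max}(\Sigma)$ plays no role. Steps 2–5 need only the following consequence of Assumption 1:

$$\mathbb E\{x'(r_t-\mu)\}^4\le C\|x\|_\Sigma^4\quad\text{for all }x.\tag{2.4}$$

**Proposition 2.1.** *Let the returns be iid and satisfy (2.4) and Assumption 3, with $p\le n^2$. Let $\tilde\Theta$ be any symmetric estimator based on the first half of the sample, and let $\epsilon$ be any sequence with $P(\|\tilde\Theta-\Theta\|\le\epsilon)\to1$. Run steps 2–5 with any $\delta\in[M\epsilon p/k,\delta_0]$. Then*

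$$|\hat q(z)-q(z)|=O_p(\mathcal R_n)\{q(z)+\zeta_2^2\},$$

*where*

$$\mathcal R_n=\frac{\sqrt p}m+\sum_{j\ge2}C^j\sum_{a_1,\dots,a_j}\min\{b(a),v(a)\}\le\frac{\sqrt p}m+C\ell\sqrt\delta\,m^{-1/4}.\tag{2.5}$$

The proposition does not use sparsity. It therefore also applies to a factor-based first stage with a known spectral norm rate.

## 3 The Multilevel Estimator in Large Portfolios

### 3.1 Estimating the Optimal Variance

#### 3.1.1 Global Minimum Variance Portfolio

Our main upper bound is the following.

**Theorem 3.1.** *Let Assumptions 1–3 hold.*

*(i) If $sp\,\ell^3=o(n^{3/2})$, then*
$$\left|\frac{\hat\Phi_G}{\Phi_G}-1\right|=O_p\left(\frac{\sqrt{sp}\,\ell^3}{n}\right)=o_p(1).$$

*(ii) If $p\Phi_G\,s\sqrt{\ell/n}=o(1)$, the relative error is $O_p(p\Phi_G\,s\sqrt{\ell/n})$.*

**Remarks:**

1. Part (i) is the new statement. It covers every order of $\Phi_G$ between $1/p$ and $1$.
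2. Part (ii) comes from the argument of CUCÖ, preserved by step 6. It contains (1.1), because $p\Phi_G\le\lambda_{\max}(\Sigma)$.
3. Apart from logarithms, the rate in (i) is faster than (1.1) whenever $p\ll sn$, although the model is larger. For $p\asymp n$ it is $\sqrt{s/n}$ instead of $s/\sqrt n$.
4. The estimator uses an upper bound for $s$, but consistency does not require one. With $\delta=\delta_0$ and $\hat A=\hat q(1_p)$, Proposition 2.1 gives the rate $\ell^{3/2}n^{-1/4}$ throughout the range of (i).

#### 3.1.2 Markowitz Mean-Variance Frontier

Let $A=1_p'\Theta1_p$, $B=1_p'\Theta\mu$ and $D=\mu'\Theta\mu$. The least variance at target return $\rho_1$ is

$$\Psi(\rho_1)=\frac{A\rho_1^2-2B\rho_1+D}{AD-B^2}=(1,\rho_1)\mathbf M^{-1}(1,\rho_1)',\qquad\mathbf M=\begin{pmatrix}A&B\\B&D\end{pmatrix}.$$

With the batches fixed, (2.2) is a quadratic form $\zeta'\hat{\mathbf M}\zeta$ in $\zeta=(\zeta_1,\zeta_2)'$, with $\hat{\mathbf M}$ symmetric. Define $\hat\Psi$ by substituting $\hat{\mathbf M}$ for $\mathbf M$.

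**Theorem 3.2.** *Under Assumptions 1–3, if $sp\,\ell^3=o(n^{3/2})$ and $D-B^2/A$ is bounded away from zero, then*

$$\sup_{\rho_1\in\mathbb R}\left|\frac{\hat\Psi(\rho_1)}{\Psi(\rho_1)}-1\right|=O_p\left(\frac{\sqrt{sp}\,\ell^3}n\right).$$

**Remark.** Theorem 3.2 of CUCÖ assumes $AD-B^2\ge cp^2$, which makes the squared maximal Sharpe ratio $D$ at least of order $p$. Here $D$ may stay bounded, and the target return is unrestricted.

### 3.2 The Limit of Consistent Estimation

Let $\mathcal G(s,L)$ be the set of laws $N(0,\Sigma)$ that satisfy Assumption 3, have $\lambda_{\max}(\Sigma)\le L$, and have at most $s$ nonzero entries in each row of $\Theta$. In the lower bounds, $M$ is at least a sufficiently large absolute constant, and infima range over all estimators.

**Theorem 3.3.** *Suppose $\ell=O(\log n)$, $\ell\le s\le\sqrt n$, and*
$$\frac s{\sqrt n}\min\Big(L,\frac pn\Big)\ge\ell^{30}.$$
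*Then, for every fixed $K_0>1$,*
$$\liminf_{n\to\infty}\ \inf_{\check\Phi}\ \sup_{\mathcal G(s,L)}P\big(\check\Phi/\Phi_G\notin[1/K_0,K_0]\big)\ge\tfrac12.$$

Together with Theorem 3.1, this gives the following dichotomy.

**Corollary 3.1.** *Let $p\asymp n^{1+x}$, $s\asymp n^y$ and $L\asymp n^w$, with $x>0$, $0<y<1/2$ and $0<w\le\infty$. Uniform ratio consistency over $\mathcal G(s,L)$ is possible if $y+\min(x,w)<1/2$, and impossible if $y+\min(x,w)>1/2$.*

**Remark.** The growth condition in Theorem 3.1(i) is thus necessary up to logarithms. Even with $s\asymp\log p$, no method can dispense with an eigenvalue bound when $p\asymp n^{3/2+\kappa}$ for a fixed $\kappa>0$.

### 3.3 The Minimax Rate

Put $\eta=sp/n^{3/2}$. For $t=(t_1,\dots,t_j)$, define

$$b_*(t)=\prod_{i<j}\frac\eta{\sqrt{t_it_{i+1}}},\qquad v_*(t)=\sqrt{\frac{t_1\cdots t_j}n},\qquad\psi=\sup_{j\ge2}\ \sup_{t\in[1,p/n]^j}\min\{b_*(t),v_*(t)\}.$$

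If $\eta\le1$, then $b_*v_*\le\eta/\sqrt n=sp/n^2$. The choices $t=(1,p/n)$ and $t=(s,p/n)$ now give

$$\frac{\sqrt p}n\le\psi\le\frac{\sqrt{sp}}n,\qquad\text{and}\qquad\psi=\frac{\sqrt{sp}}n\ \text{ if }p\ge sn.\tag{3.1}$$

**Theorem 3.4.** *Fix $\kappa>0$. Suppose $p\ge n^{1+\kappa}$, $sp\le n^{3/2-\kappa}$ and $s\ge\ell$. There is a constant $C_\kappa$ with the following properties.*

*(i) Under Assumptions 1–3, $|\hat\Phi_G/\Phi_G-1|=O_p(\psi\,\ell^{C_\kappa})$.*

*(ii) $\displaystyle\liminf_{n\to\infty}\ \inf_{\check\Phi}\ \sup_{\mathcal G(s,\infty)}P\big(|\check\Phi/\Phi_G-1|>\psi\,\ell^{-C_\kappa}\big)\ge\tfrac12$.*

**Remarks:**

1. The transition is discontinuous. For $p\ge sn$, the optimal rate approaches $n^{-1/4}$ as $sp$ approaches $n^{3/2}$. Just beyond that point, consistency is lost.
2. The laws used in (ii) have $\Phi_G\in[1/5,1]$. The worst case thus occurs among markets with undiversifiable risk.

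## 4 Asset Returns with Four Moments

Sub-Gaussianity enters only through step 1, and it can be relaxed.

**Assumption 1\*.** The returns are iid, and $\mathbb E\{x'(r_t-\mu)\}^4\le M\|x\|_\Sigma^4$ for all $x$.

Replace the nodewise regressions by the median-of-means procedure of Appendix C, and set $\epsilon=Cs\ell/\sqrt n$.

**Theorem 4.1.** *Under Assumptions 1\*, 2 and 3, the modified estimator satisfies Theorems 3.1(i), 3.2 and 3.4(i) as stated. It satisfies Theorem 3.1(ii) with $\ell/\sqrt n$ in place of $\sqrt{\ell/n}$.*

**Remark.** Section 4 of CUCÖ pays a factor $p^{2/l}$ for $l>4$ moments, whereas we lose no power of $p$. Their moment condition concerns single assets and ours concerns portfolios, so neither implies the other.

## 5 Conclusion

With a sparse precision matrix, the minimum variance and the Markowitz frontier can be estimated in ratio without any bound on the largest covariance eigenvalue. For the minimum variance, we have determined both the consistency threshold and the optimal rate up to logarithms.

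We have not optimized the logarithmic factors, and the lower bounds assume $s\ge\log p$. The results concern optimal variances, not the weights that attain them. The estimator relies on heavy sample splitting, and we have not studied its finite-sample performance.

## Appendix A. Upper Bounds

**Proof of Lemma 2.1.** Let $\tau_j^2=1/\Theta_{jj}\in[1/M,M]$ and $C_j=\tau_j^2\Theta_j$. Then $\Sigma C_j=\tau_j^2e_j$, $\|C_j\|_\Sigma^2=\tau_j^2$ and $\|C_j\|_1\le M\sqrt s$. By Bernstein's inequality and a union bound, with probability tending to one,

$$\|\hat\Sigma-\Sigma\|_\infty,\qquad\max_j\|(\hat\Sigma-\Sigma)C_j\|_\infty,\qquad\max_j|C_j'(\hat\Sigma-\Sigma)C_j|$$

are all at most $\lambda/2$.

Let $h=\hat C_j-C_j$, and let $S$ be the support of $C_j$. Since $h_j=0$, we have $h'\Sigma C_j=0$. Optimality of $\hat C_j$ then gives

$$h'\hat\Sigma h\le3\lambda\|h_S\|_1-\lambda\|h_{S^c}\|_1.$$

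Hence $\|h\|_1\le4\sqrt s\|h\|_2$, and $h'\hat\Sigma h\ge(1/M-8s\lambda)\|h\|_2^2\ge\|h\|_2^2/(2M)$. It follows that $\|h\|_1\le24Ms\lambda$. Moreover,

$$|\hat\tau_j^2-\tau_j^2|\le\lambda/2+4\lambda\|h\|_1+\lambda\|\hat C_j\|_1\le C\sqrt s\lambda.$$

Therefore $\max_j\|\hat\Theta_j-\Theta_j\|_1\le Cs\lambda$. Symmetrization at most doubles this error, and the spectral norm of a symmetric matrix is at most its largest absolute row sum. **Q.E.D.**

The next three lemmas are stated under the conditions of Proposition 2.1. We condition on the first half of the sample and assume $\|\tilde\Theta-\Theta\|\le\epsilon$.

**Lemma A.1.** *Identity (2.3) holds. Also $\|I-R\|\le2$, $\|\alpha\|_2^2\le2q(z)$, and $\|R_{ab}\|\le8\delta\,2^{-(a+b)/2}$ for all levels $a,b$.*

**Proof of Lemma A.1.** Since $\operatorname{tr}\Sigma\le Mp$, the $i$th smallest eigenvalue of $\Theta$ is at least $i/(Mp)$. Weyl's inequality gives $\theta_i\ge i/(2Mp)$ for $i>k$. Thus

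$$\epsilon/\theta_i\le4\delta\,2^{-a}\quad\text{on level }a.\tag{A.1}$$

Let $U=[\phi_i]_{i>k}$ and $\Lambda=\operatorname{diag}(\theta_i)_{i>k}$. Block inversion gives $(QU)'\Sigma(QU)=(U'\Theta U)^{-1}$. Therefore

$$I-R=(I+F)^{-1},\qquad F=\Lambda^{-1/2}U'(\Theta-\tilde\Theta)U\Lambda^{-1/2}.$$

By (A.1), $\|F\|\le2\delta$ and $\|F_{ab}\|\le4\delta2^{-(a+b)/2}$, and block row $a$ of $F$ has norm at most $\sqrt8\,\delta2^{-a/2}$. Hence $\|I-R\|\le2$ and $\|R\|<1$. The block bound follows from $R=F-F(I+F)^{-1}F$.

The columns of $V$ and $QW$ form a basis, and $V'\Sigma QW=0$. Inverting $\Sigma$ in this basis gives $q(z)=q_0+\alpha'(I-R)^{-1}\alpha$. This bounds $\|\alpha\|_2$, and the Neumann series gives (2.3). **Q.E.D.**

We use Theorem 1.1 of Oliveira (2016). For $m$ iid isotropic vectors in $\mathbb R^k$ whose unit projections have bounded fourth moments, it states that the sample second moment matrix has smallest eigenvalue at least $1-C\sqrt{(k+t)/m}$, with probability at least $1-2e^{-t}$.

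Let $\bar V$ have the same span as $V$, with $\bar V'\Sigma\bar V=I$. For small $c_k$, all $O(\ell^2)$ events $\bar V'\check\Sigma_i\bar V\succeq I/2$ hold together with probability tending to one. We condition on them, which keeps the batches independent.

Put $g_i=\frac12(\bar V'\check\Sigma_i\bar V)^{-1}$, so that $0\preceq g_i\preceq I$. The conditional mean of $\bar V'\check\Sigma_i\bar V$ is at most $2I$. Convexity of matrix inversion gives $\mathbb Eg_i\succeq I/4$, and hence

$$\mathbb E(I-g_i)^2\preceq\mathbb E(I-g_i)\preceq\tfrac34I.\tag{A.2}$$

For all other batches and fixed $x,y$, condition (2.4) gives

$$\operatorname{Var}(x'\hat\Sigma y)\le C\|x\|_\Sigma^2\|y\|_\Sigma^2/m,\qquad\operatorname{Var}(x'\hat z)\le\zeta_2^2\|x\|_\Sigma^2/m.\tag{A.3}$$

By homogeneity we may assume $q(z)+\zeta_2^2=1$.

**Lemma A.2.** *Consider a pass with $\iota=1$ and $y_0=0$, or with $\iota=0$ and $y_0=Wu$ for a unit vector $u$. Put $y_*=Qy_0+\iota\bar V\bar V'z$. Then $\mathbb E\|y_J\|_\Sigma^2\le C$, $\|\mathbb Ey_J-y_*\|_\Sigma\le Cp^{-5}$, and*
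$$\mathbb E\{x'\Sigma(y_J-y_*)\}^2\le C\|x\|_\Sigma^2/m\quad\text{for all }x.$$

**Proof of Lemma A.2.** Write $y_i-y_*=\bar Vw_i$. We have $\|y_*\|_\Sigma^2\le2$ by Lemma A.1. Also $\|w_0\|_2^2\le Cp$, because $\|\Sigma\|\le Mp$ and $\|W\|\le C$. Since $\bar V'(\iota z-\Sigma y_*)=0$, recursion (2.1) becomes

$$w_i=(I-g_i)w_{i-1}+g_i\xi_i,\qquad\xi_i=\bar V'\{\iota(\hat z_i-z)-(\hat\Sigma_i-\Sigma)y_{i-1}\}.$$

Given the past and all the $g$'s, the vector $\xi_i$ is centered. By (A.3), its covariance is at most $Cm^{-1}(1+\|w_{i-1}\|_2^2)I$. For small $c_k$, (A.2) yields

$$\mathbb E\|w_i\|_2^2\le\tfrac78\mathbb E\|w_{i-1}\|_2^2+\tfrac18,\qquad\text{so}\qquad\mathbb E\|w_i\|_2^2\le Cp(7/8)^i+1.$$

Also $\|\mathbb Ew_J\|_2\le(3/4)^J\|w_0\|_2\le Cp^{-5}$. These bounds prove the first two claims.

For the third, write $w_J=\Pi_0w_0+\sum_i\Pi_ig_i\xi_i$, where $\Pi_i=(I-g_J)\cdots(I-g_{i+1})$. The terms are orthogonal in $L^2$, and $\Pi_i$ is independent of $w_{i-1}$. For a unit vector $x$, (A.2) gives $\mathbb E\|\Pi_i'x\|_2^2\le(3/4)^{J-i}$. Hence

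$$\mathbb E(x'w_J)^2\le Cp(3/4)^J+\frac Cm\sum_{i\le J}(3/4)^{J-i}\{1+p(7/8)^{i}\}\le\frac Cm.$$

The claim follows because $\|\bar V'\Sigma x\|_2\le\|x\|_\Sigma$ for every $x\in\mathbb R^p$. **Q.E.D.**

**Lemma A.3.** *For unit vectors $u,\tilde u$, each of $\hat q_0-q_0$, $u'(\hat\alpha^{(i)}-\alpha)$ and $u'(\hat R^{(i)}-R)\tilde u$ has mean $O(p^{-5})$ and second moment $O(1/m)$.*

**Proof of Lemma A.3.** Let $y,\tilde y$ be outputs of independent passes, with targets $y_*,\tilde y_*$. The first two errors have the form

$$\hat z'y-z'y_*=(\hat z-z)'y+(\Theta z)'\Sigma(y-y_*),$$

where $\|\Theta z\|_\Sigma\le1$. Up to sign, the third has the form

$$y'(\hat\Sigma-\Sigma)\tilde y+\tilde y'\Sigma(y-y_*)+y_*'\Sigma(\tilde y-\tilde y_*).$$

In each display, the first summand is centered and is controlled by (A.3). Lemma A.2 controls the others, conditionally on $\tilde y$ where necessary. **Q.E.D.**

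**Proof of Proposition 2.1.** Write a path term in (2.2) as a product $N_0N_1\cdots N_j$ of independent factors. Factor $N_i$ has $d_i$ rows, where $d_0=1$ and $d_i\le2^{a_i}m$. Put $h_i=N_i\cdots N_j$ and $h_{j+1}=1$.

Lemmas A.1 and A.3 give $\|\mathbb EN_i\|\le C$. Conditioning on $h_{i+1}$ and using Lemma A.3 again, we obtain

$$\mathbb E\|h_i\|_2^2\le C(1+d_i/m)\,\mathbb E\|h_{i+1}\|_2^2,\qquad\|\operatorname{Cov}h_i\|\le C\|\operatorname{Cov}h_{i+1}\|+\frac Cm\mathbb E\|h_{i+1}\|_2^2.$$

Therefore

$$\operatorname{Var}h_0\le\frac{C^j}m\prod_{i=1}^j(1+d_i/m)\le C^jv(a)^2.$$

The bias of $h_0$ is at most $C^jp^{-5}$. Thus a retained path has mean absolute error at most $C^jv(a)$. The same calculation with $j=1$ and $d_1=p-k$ bounds the error of $\hat\alpha^{(1)\prime}\hat\alpha^{(2)}$ by $C\sqrt p/m$. This also dominates the error of $\hat q_0$.

By Lemma A.1, an omitted path contributes at most $C^jb(a)$ to (2.3). Summing over paths and applying Markov's inequality gives the rate $\mathcal R_n$.

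It remains to prove the inequality in (2.5). Fix $j$ and the interior levels of the path. As functions of $h=a_1+a_j$, the quantities $b$ and $v$ are proportional to $2^{-h/2}$ and $2^{h/2}$. Each value of $h$ occurs at most $C\ell$ times. So the sum of $\min(b,v)$ over $a_1,a_j$ is at most

$$C\ell\sqrt{bv}=C\ell\,\delta^{(j-1)/2}m^{-1/4}\prod_{1<i<j}2^{-a_i/4}.$$

Summing over the interior levels contributes at most $6^{j-2}$. The sum over $j$ is then geometric when $\delta_0$ is small. **Q.E.D.**

**Proof of Theorem 3.1.** On the event of Lemma 2.1, the interval in step 6 contains $A$. Hence $|\hat A-A|\le2p\epsilon$, which proves (ii).

For (i), we use only $\epsilon\le Cs\ell/\sqrt n$. This gives $\delta\le C\ell^3\eta=o(1)$. Step 6 cannot increase the error, and (2.5) gives

$$\mathcal R_n\le C\ell^2\sqrt p/n+C\ell^3\sqrt\eta\,n^{-1/4}\le C\ell^3\sqrt{sp}/n=o(1).$$

Thus $\hat A/A-1$ has the stated order, and so does $A/\hat A-1$. **Q.E.D.**

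**Proof of Theorem 3.2.** We have $q(z)=\zeta'\mathbf M\zeta\ge(D-B^2/A)\zeta_2^2$. Apply Proposition 2.1 with $\zeta=\mathbf M^{-1/2}x$ for $x=e_1$, $e_2$ and $e_1+e_2$. Polarization gives

$$\|\mathbf M^{-1/2}\hat{\mathbf M}\mathbf M^{-1/2}-I\|=O_p(\mathcal R_n).$$

The inverse of this matrix obeys the same bound. This controls $x'\hat{\mathbf M}^{-1}x/x'\mathbf M^{-1}x$ for all $x\ne0$ at once. **Q.E.D.**

**Proof of Theorem 3.4(i).** Put $j_0=\lceil2/\kappa\rceil+1$. Since $\delta\le C\ell^3n^{-\kappa}$, paths longer than $j_0$ contribute at most $\sum_{j>j_0}C^j\delta^{j-1}\le1/n\le\psi$ to $\mathcal R_n$.

For any other path, put $t_i=\min(2^{a_i},p/n)$. Then $t_i\le2^{a_i}\le C\ell^2t_i$, so

$$b(a)\le(C\ell^3)^jb_*(t),\qquad v(a)\le(C\ell)^{j+1}v_*(t).$$

There are at most $(C\ell)^{j}$ paths of length $j$. Finally, $\sqrt p/m\le C\ell^2\psi$ by (3.1). Hence $\mathcal R_n\le\psi\ell^{C_\kappa}$. **Q.E.D.**

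## Appendix B. Lower Bounds

Both lower bounds follow from one construction, which hides a sign $\sigma$ at the end of a chain of weak factors. Symbols introduced here are local to this appendix, and $c,C$ are absolute constants. We assume $\ell=O(\log n)$ and $\ell\le s\le\sqrt n$.

Take an integer $j\in[2,2\ell]$, integers $d_1,\dots,d_j$, and positive numbers $c_1,\dots,c_j,\beta,\theta$. Put

$$\vartheta_i=j^2d_i/p,\quad\vartheta_*=\min_i\vartheta_i,\quad d_*=\min_id_i,\quad\Lambda=\max\{1,\beta^2,c_1^2,\dots,c_j^2\}.$$

Let $F$ be the $j\times(j-1)$ matrix with columns $c_ie_i-c_{i+1}e_{i+1}$. For $\sigma=\pm1$, let $h_\sigma=\beta(e_1+\sigma e_j)$. Define $T(Z)=(Z^{-1}+FF')^{-1}$.

**Lemma B.1.** *Suppose that, for all $i$,*

$$\Lambda\le\ell^4,\quad d_*\ge600n\max(1,c_i^4),\quad sn^{-3/4}\le\vartheta_i\le\tfrac14,\quad\Lambda/p\le\theta\le\vartheta_*,\tag{B.1}$$

$$\max\{\beta^2\theta,\ \beta\sqrt{\theta\vartheta_i},\ c_i^2\vartheta_i\}\le\frac s{\sqrt n\,\ell^{12}},\tag{B.2}$$

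*and that*

$$300^j\beta^4n\prod_{i\le j}\frac n{d_i}\prod_{i<j}c_i^2c_{i+1}^2\to0.\tag{B.3}$$

*Then there are a deterministic diagonal matrix $Z_0$ with $\|Z_0-I\|\to0$, and two priors indexed by $\sigma$, with the following properties.*

*(a) Prior $\sigma$ gives probability $1-o(1)$ to laws in $\mathcal G(s,C\Lambda/\theta)$ for which $1/\Phi_G$ equals*
$$A_\sigma=p\theta\{1+h_\sigma'T(Z_0)h_\sigma\}.$$

*(b) The total variation distance between the two mixture laws of the sample tends to zero.*

**Proof of Lemma B.1.**

*Step 1: a sparse base with many small eigenvalues.* On every finite set there is a multigraph of degree at most 32 whose Laplacian satisfies $x'\mathcal Lx\ge c\sum_a(x_a-\bar x)^2$. To see this, take an 8-regular Margulis expander, which exists on every square number of vertices (Hoory et al., 2006, Section 8). Merging groups of at most four vertices gives any required size and preserves the inequality.

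Divide the assets into $j$ nearly equal parts. Divide part $i$ into $2jd_i$ nearly equal blocks; each has size at least $1/(8\vartheta_i)$. Put an expander on every block, on every part, and on the whole set. Define

$$\Theta_0=\sum_{\text{blocks}}\mathcal L_{\text{block}}+\sum_i\vartheta_i\mathcal L_{\text{part }i}+\vartheta_*\mathcal L_{\text{all}}+\theta I,\qquad\Sigma_0=\Theta_0^{-1}.$$

This matrix has bounded norm and at most 97 nonzero entries per row. The vector $u=1_p/\sqrt p$ is an eigenvector with eigenvalue $\theta$, and $\Theta_0\succeq c\vartheta_*I$ on $u^\perp$.

For an asset $a$ in part $i$, write

$$x_a=(x_a-\bar x_{\text{block}})+(\bar x_{\text{block}}-\bar x_{\text{part}})+(\bar x_{\text{part}}-\bar x)+\bar x.$$

The squares of the four terms are bounded, in order, by $Cx'\mathcal L_{\text{block}}x$, $C\vartheta_ix'\mathcal L_{\text{part }i}x$, $C(j/p)x'\mathcal L_{\text{all}}x$ and $\|x\|_2^2/p$. Thus $x_a^2\le Cx'\Theta_0x$, which means $(\Sigma_0)_{aa}\le C$.

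Vectors supported on part $i$ and constant on blocks satisfy $x'\Theta_0x\le C\vartheta_i\|x\|_2^2$. So at least $2jd_i$ eigenvalues are at most $C\vartheta_i$. Choosing in increasing order of $d_i$, we obtain disjoint sets $I_i$ of orthonormal eigenvectors $\phi_\nu\perp u$, with $|I_i|=d_i$ and eigenvalues at most $C\vartheta_i$.

Draw independent uniform signs $\varepsilon_\nu$, and put

$$g_i=d_i^{-1/2}\sum_{\nu\in I_i}\varepsilon_\nu\phi_\nu,\qquad G=[g_1,\dots,g_j],\qquad\bar G=[u,G].$$

Coordinate $a$ of $\Sigma_0^{1/2}g_i$ has variance at most $(\Sigma_0)_{aa}/d_i$. That of $\Theta_0^{1/2}g_i$ has variance at most $C\vartheta_i^2(\Sigma_0)_{aa}/d_i$. By Hoeffding's inequality, with probability $1-o(1)$, for all $i$,

$$\|\Sigma_0^{1/2}g_i\|_\infty\le C\sqrt{\ell/d_i},\qquad\|\Theta_0^{1/2}g_i\|_\infty\le Cj\sqrt{\vartheta_i\ell/p}.\tag{B.4}$$

*Step 2: random edges.* Put $\pi=s/(p\ell)$, $\gamma=1/(\sqrt n\ell)$ and $J_{ab}=(e_a-e_b)(e_a-e_b)'$. Let $\tilde x_{ab}$, $a<b$, be any independent centered variables with $|\tilde x_{ab}|\le\gamma$ and variance at most $\pi\gamma^2$. We claim that

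$$P\Big(\Big\|\sum_{a<b}\tilde x_{ab}\Sigma_0^{1/2}J_{ab}\Sigma_0^{1/2}\Big\|>n^{-1/10}\Big)\le p^{-10}.\tag{B.5}$$

Each summand has norm at most $C\gamma$. Since $\sum J_{ab}=p(I-uu')$, the sum of their second moments has norm at most $C\pi\gamma^2p/\vartheta_*\le Cn^{-1/4}$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) therefore bounds the probability of exceeding $t$ by $2p\exp\{-ct^2/(n^{-1/4}+\gamma t)\}$. This proves (B.5).

Independently of the signs, let $N_{ab}$ be iid, equal to zero with probability $1-\pi$ and otherwise uniform on $[-\gamma,\gamma]$. Let $\Delta$ be the sum in (B.5) with $\tilde x=N$. Fix a smooth compactly supported function $\varphi$ equal to $1/(1+x)$ on $[-1/2,1/2]$. Set

$$\Gamma=\varphi(\Delta),\qquad Z=G'\Gamma G,\qquad Z_0=\mathbb EZ.$$

Then $\Gamma u=u$, the matrix $Z_0$ is diagonal, and $\|Z_0-I\|\le Cn^{-1/10}$.

Given $N$, each entry of $Z$ has variance at most $2\|\Gamma-I\|^2/d_*$. Its conditional mean is zero off the diagonal, and $d_i^{-1}\sum_{\nu\in I_i}\phi_\nu'\Gamma\phi_\nu$ on it.

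The map $\Delta\mapsto\varphi(\Delta)$ is Lipschitz in trace norm. This follows by Fourier inversion, since $\Delta\mapsto e^{\mathrm it\Delta}$ has Lipschitz constant $|t|$ in that norm. Resampling $N_{ab}$ therefore changes a conditional mean by at most $C|N_{ab}-N_{ab}'|/d_*$. By the Efron–Stein inequality, the conditional mean has variance at most

$$Cp^2\pi\gamma^2/d_*^2\le Cj^2s/(n\vartheta_*d_*)\le Cj^2n^{-5/4}.$$

Combining the two sources of variance gives

$$\mathbb E\|Z-Z_0\|_F^2\le Cj^2n^{-6/5}.\tag{B.6}$$

*Step 3: the hidden chain.* For a positive definite $j\times j$ matrix $Z$, write $T=T(Z)$ and define

$$P=F(I+F'ZF)^{-1}F'=Z^{-1}-Z^{-1}TZ^{-1},\qquad H(Z)=\begin{pmatrix}h_\sigma'Th_\sigma&-h_\sigma'TZ^{-1}\\-Z^{-1}Th_\sigma&-P\end{pmatrix}.$$

On $\{I/2\preceq Z\preceq2I\}$, the map $H$ is $C\Lambda$-Lipschitz in both the spectral and Frobenius norms. On that set, indexing from zero,

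$$|H_{00}|\le C\beta^2,\qquad|H_{0i}|\le C\beta,\qquad|H_{ii'}|\le2c_ic_{i'}\quad(i,i'\ge1).\tag{B.7}$$

Let $\Gamma$ be any positive definite matrix with $\Gamma u=u$. Take independent $Y_0\sim N(0,1)$, $f\sim N(0,I_{j-1})$ and $\xi\sim N(0,\Gamma-uu')$. Then

$$Y=Y_0u+\Gamma G(h_\sigma Y_0+Ff)+\xi\quad\text{has precision}\quad\Gamma^{-1}+\bar GH(G'\Gamma G)\bar G'.\tag{B.8}$$

Indeed, given $u'Y=Y_0$, the component in $u^\perp$ has mean $\Gamma Gh_\sigma Y_0$. By Woodbury's identity, its precision on $u^\perp$ is $\Gamma^{-1}-GPG'$. Multiplying the marginal and conditional densities gives (B.8).

For $\Gamma=I$, the covariance of $Y$ has norm at most $C\Lambda$. By the Lipschitz bound, $I+\bar GH(Z_0)\bar G'\succeq I/(C\Lambda)$. Define

$$E=\Theta_0^{1/2}\bar GH(Z_0)\bar G'\Theta_0^{1/2},\qquad\bar\Theta=\Theta_0+E.$$

These matrices depend on $\sigma$ and the signs, but not on $N$. We have $1_p'\bar\Theta1_p=A_\sigma$ and $\bar\Theta\succeq\Theta_0/(C\Lambda)$. On the event (B.4), conditions (B.1), (B.2) and (B.7) give

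$$\|E\|_\infty\le\frac{Cs}{p\sqrt n\,\ell^7},\qquad\|\bar\Theta\|\le C,\qquad(\bar\Theta^{-1})_{aa}\le C+C\Lambda\Big(\frac1{p\theta}+\frac{j\ell}{d_*}\Big)\le C.\tag{B.9}$$

*Step 4: making the perturbation sparse.* Let $K=\lceil\ell\rceil$, and let $P_r$ be the Legendre polynomials. For $|e|\le\pi\gamma/(3K^4)$, put

$$\varrho_e(y)=\frac{1-\pi}\pi\sum_{r=1}^K(2r+1)\{P_r(0)-P_r(-e/\gamma)\}P_r(y).$$

On $[-1,1]$ we have $|P_r|\le1$ and $|P_r'|\le r^2$, so $|\varrho_e|\le1$. Define a law $\mathcal Q_e$ as follows. With probability $1-\pi$ its value is zero. Otherwise it is $e+\gamma y$, where $y$ has density $(1+\varrho_e)/2$ on $[-1,1]$.

By orthogonality, $P_r((x-e)/\gamma)$ has the same mean under $\mathcal Q_e$ as under the law of $e+N_{ab}$, for every $r\le K$. So these two laws share their first $K$ moments.

Fix signs satisfying (B.4). By (B.9), we may draw independent $x_{ab}\sim\mathcal Q_{-E_{ab}}$. Prior $\sigma$ is the law of

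$$\Theta(x)=\Theta_0+\operatorname{diag}(E1_p)+\sum_{a<b}x_{ab}J_{ab}=\bar\Theta+\sum_{a<b}(x_{ab}+E_{ab})J_{ab}.$$

Here and below, we use the law $N(0,I)$ if (B.4) fails or a proposed precision matrix is not positive definite.

Since $J_{ab}1_p=0$, we have $1_p'\Theta(x)1_p=A_\sigma$. A given asset has $s/2$ or more nonzero $x_{ab}$ with probability at most $(C/\ell)^{s/2}\le p^{-10}$. By (B.5), $\bar\Theta/2\preceq\Theta(x)\preceq2\bar\Theta$ with probability $1-o(1)$. Together with (B.9), this proves (a).

Now replace each $x_{ab}$ by $-E_{ab}+N_{ab}$, one pair at a time. At pair $(a,b)$, condition on all other pairs. Let $\Theta^-$ be the precision matrix with the centered $(a,b)$ term deleted. By (B.5), $\Theta^-\succeq\bar\Theta/2$ except with probability $p^{-10}$. In that case $\tau=(e_a-e_b)'(\Theta^-)^{-1}(e_a-e_b)\le C$.

The sample density under $\Theta^-+wJ_{ab}$ is

$$\mathsf p_w=\mathsf p_0\,(1+w\tau)^{n/2}\exp(-w\tau\chi/2),$$

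where $\chi\sim\chi_n^2$ under $\mathsf p_0$. This expression is analytic in $w$. For complex $|w|\le n^{-1/2}$,

$$\int|\mathsf p_w|=\left\{1+\frac{(\tau\operatorname{Im}w)^2}{(1+\tau\operatorname{Re}w)^2}\right\}^{n/4}\le C.$$

By Cauchy's estimate, its $r$th Taylor coefficient has $L^1$ norm at most $Cn^{r/2}$. The two laws of the centered edge weight lie in $[-\gamma,\gamma]$ and share $K$ moments. The corresponding mixtures thus differ in $L^1$ by at most $C\sum_{r>K}\ell^{-r}\le p^{-10}$.

Summing over all pairs, the mixture changes by $o(1)$ in total variation when $\Theta(x)$ is replaced by $\bar\Theta+\sum N_{ab}J_{ab}$.

*Step 5: reduction to independent noise.* In the new mixture, on the event $\|\Delta\|\le n^{-1/10}$, the vector $\Theta_0^{1/2}r_t$ has precision $\Gamma^{-1}+\bar GH(Z_0)\bar G'$. Replace $Z_0$ by $Z=G'\Gamma G$.

Both precision matrices are at least $I/(C\Lambda)$, and their Frobenius distance is at most $C\Lambda\|Z-Z_0\|_F$. The Gaussian Kullback–Leibler formula and Pinsker's inequality bound the total variation cost by $C\sqrt n\Lambda^2\|Z-Z_0\|_F$. Its mean tends to zero by (B.6).

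The observations now have the form (B.8), and we may ignore the restriction (B.4) at cost $o(1)$. Reveal $N$ and multiply each observation by $\Gamma^{-1}$. The noise covariance becomes $\Gamma^{-1}-uu'\succeq(I-uu')/2$. The data can therefore be generated, by adding independent noise, from

$$Y_{0t}u+G(h_\sigma Y_{0t}+Ff_t)+\xi_t,\qquad\xi_t\sim N\big(0,(I-uu')/2\big),\quad t\le n.\tag{B.10}$$

Let $\sigma$ be uniform. By Pinsker's inequality, it suffices to show that its mutual information with (B.10) tends to zero.

*Step 6: information percolation.* Condition on $\mathbf Y_0=(Y_{0t})_{t\le n}$, and reveal all $|f_{it}|$. Form a graph whose vertices carry signs: a root with sign $+1$, a vertex for $\sigma$, one for each $\varepsilon_\nu$, and one for each $\operatorname{sign}f_{it}$.

For $\nu\in I_i$, the $\phi_\nu$ coordinate of (B.10) is the sum of two signal terms and $N(0,1/2)$ noise. Reveal the two terms separately, each with independent $N(0,1/4)$ noise. Each then depends on the product of two vertex signs, and defines an edge.

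The laws $N(\pm x,I/4)$ have squared Hellinger distance at most $4\|x\|_2^2$. This gives the following bounds on the squared Hellinger distance $\mathsf h$ of each edge, with the first two types pooled over $t$.

| Edge | Bound on $\mathsf h$ |
|---|---|
| root to $\nu\in I_1$ | $4\beta^2\lVert\mathbf Y_0\rVert_2^2/d_1$ |
| $\sigma$ to $\nu\in I_j$ | $4\beta^2\lVert\mathbf Y_0\rVert_2^2/d_j$ |
| $\nu\in I_i$ to $(i',t)$, for $i'\in\{i-1,i\}$, $1\le i'<j$ | $4c_i^2f_{i't}^2/d_i$ |

We recall the comparison argument of Polyanskiy and Wu (2020). Consider a channel with binary input $X$, output $O$, and output densities $\mathsf p_0,\mathsf p_1$. Let $\mathcal I(q)$ be its mutual information at input probability $q$, and let $\mathcal H(q)$ be the binary entropy. By Cauchy–Schwarz,

$$-\mathcal I''(q)=\int\frac{(\mathsf p_1-\mathsf p_0)^2}{q\mathsf p_1+(1-q)\mathsf p_0}\le\frac{\int(\sqrt{\mathsf p_1}-\sqrt{\mathsf p_0})^2}{q(1-q)}=-\mathsf h\,\mathcal H''(q).$$

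So $\mathsf h\mathcal H-\mathcal I$ is concave. Jensen's inequality gives $I(\sigma;O)\le\min(1,\mathsf h)\,I(\sigma;X)$ for every Markov chain $\sigma\to X\to O$.

Apply this to one edge at a time, conditionally on the other edges. It follows that information does not decrease if each edge is instead *open* with probability $\min(1,\mathsf h)$. An open edge reveals its sign product, and a closed edge reveals nothing.

If no open path joins $\sigma$ to the root, flipping all signs in its component leaves these observations unchanged. The mutual information is therefore at most the expected number of open self-avoiding paths from the root to $\sigma$.

Such a path visits sets $I_{i_1},\dots,I_{i_r}$ with $i_1=1$, $i_r=j$ and $|i_{l+1}-i_l|\le1$. Consecutive visits are joined through distinct factor vertices, with at most $2n$ choices each. We have $\mathbb Ef_{it}^4=3$ and $\mathbb E\|\mathbf Y_0\|_2^4\le3n^2$. The expected count for a given sequence is thus at most

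$$\frac{48\beta^4n^2}{d_1}\prod_{l<r}\omega(i_l,i_{l+1}),\qquad\omega(i,i')=\frac{96nc_i^2c_{i'}^2}{d_{i'}}\le\frac16.$$

There are at most $3^{r-1}$ sequences of length $r$, and each contains every step $(i,i+1)$. Since $\sum_{r\ge j}3^{r-1}6^{-(r-j)}=2\cdot3^{j-1}$, the total is at most the expression in (B.3). This proves (b). **Q.E.D.**

Under Lemma B.1, every test of $\sigma$ has average error probability at least $1/2-o(1)$. An estimator accurate enough to separate $1/A_+$ from $1/A_-$ would give such a test. It remains to choose the parameters.

**Proof of Theorem 3.3.** Take

$$j=\lceil\ell\rceil,\quad\beta=\ell,\quad c_i=\ell^2,\quad d_i=d=\Big\lfloor\frac{ps}{j^2\sqrt n\,\ell^{16}}\Big\rfloor,\quad\theta=j^2d/p.$$

Then $d\ge n\ell^{11}$, and $\vartheta_i=\theta\sim s/(\sqrt n\ell^{16})$. Conditions (B.1) and (B.2) follow. The expression in (B.3) is at most $n\ell^4(300/\ell^3)^j\to0$. Also $C\Lambda/\theta\le C\ell^{20}\sqrt n/s\le L$.

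Write $T=T(Z_0)$. Since $F'1_j=0$, Cauchy–Schwarz gives

$$h_+'Th_+\ge\frac{(1_j'h_+)^2}{1_j'T^{-1}1_j}\ge\frac{4\ell^2}{2j}\ge\ell.$$

On the other hand, $h_-=\ell^{-1}F1_{j-1}$ and $F'TF\preceq I$. Hence $h_-'Th_-\le j/\ell^2\le1$. Therefore $A_+/A_-\ge\ell/2$, which eventually exceeds $K_0^2$. **Q.E.D.**

**Proof of Theorem 3.4(ii).** For $j>j_0=\lceil2/\kappa\rceil+1$, we have $b_*(t)\le n^{-2}<\psi$. So the supremum defining $\psi$ is attained at some $t$ of length $j\le j_0$. Choose $\rho\in(0,1]$ with $\rho^{j-1}b_*(t)=\psi$, and take

$$\beta=1,\quad\theta=1/p,\quad d_i=\lceil n\max(600,t_i/\ell)\rceil,\quad c_i^2=\frac{\rho\eta}{t_i\ell^{13}}.$$

Then $\Lambda=1$, $t_i/\ell\le d_i/n\le601t_i$, and $s/\sqrt n\le n/p\le\vartheta_i=o(1)$. This verifies (B.1). Condition (B.2) follows from $p\ge n^{1+\kappa}$ and $c_i^2\vartheta_i\le601j^2s/(\sqrt n\ell^{13})$.

We also have $\prod_{i<j}c_ic_{i+1}=\ell^{-13(j-1)}\psi$ and $\psi\le v_*(t)$. The expression in (B.3) is therefore at most $(300\ell)^j\ell^{-26(j-1)}\to0$.

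The matrix $Z_0^{-1}+FF'$ is tridiagonal. Its off-diagonal entries are $-c_ic_{i+1}$, and its diagonal entries are at most 4. The cofactor formula and Hadamard's inequality give

$$A_+-A_-=4T(Z_0)_{1j}=\frac{4\prod_{i<j}c_ic_{i+1}}{\det(Z_0^{-1}+FF')}\ge4^{1-j}\ell^{-13(j-1)}\psi.$$

Since $A_\pm\in[1,5]$, the claim follows. **Q.E.D.**

## Appendix C. Returns with Four Moments

The first stage here is an iterated form of the constrained $\ell_1$ estimator of Cai et al. (2011). Using robust inputs for that estimator follows Avella-Medina et al. (2018).

**Proof of Theorem 4.1.** In every case claimed, $s\ell/\sqrt n\to0$. Put $N=\lceil\log_2p\rceil$. Divide the first half of the sample into groups $0,\dots,N$, and divide each group into $\lceil C\ell\rceil$ batches.

Within a group, estimate $x'\Sigma y$ by the median of the batch estimates. For fixed $x,y$, Chebyshev's and Hoeffding's inequalities bound the error by $C\ell n^{-1/2}\|x\|_\Sigma\|y\|_\Sigma$, with probability at least $1-p^{-4}$. We use at most $(N+1)p^2$ such estimates, each at vectors determined by earlier groups. So all the bounds hold together with probability tending to one.

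Take $\lambda=C\ell/\sqrt n$ with $C$ large, and put

$$\chi=32Ms\lambda=o(1),\qquad\rho_0=M\sqrt s,\qquad\rho_i=\chi(1+\rho_{i-1}).$$

Group 0 gives an entrywise estimate $\check\Sigma$ with $\|\check\Sigma-\Sigma\|_\infty\le\lambda$. For column $j$, start at $x_0=0$. At step $i$, use group $i$ to form a coordinatewise estimate $\hat g_i$ of $\Sigma x_{i-1}$, and let

$$x_i=\operatorname{argmin}\big\{\|x\|_1:\ \|\hat g_i+\check\Sigma(x-x_{i-1})-e_j\|_\infty\le2\lambda(1+\rho_{i-1})\big\}.$$

We show by induction that $\|x_i-\Theta_j\|_1\le\rho_i$. This holds for $i=0$. If it holds for $i-1$, then $\|x_{i-1}\|_\Sigma\le\sqrt M(1+\rho_{i-1})$. Hence $\|\hat g_i-\Sigma x_{i-1}\|_\infty\le\lambda(1+\rho_{i-1})$, and $\Theta_j$ is feasible.

Consequently, $h=x_i-\Theta_j$ satisfies $\|h\|_1\le2\sqrt s\|h\|_2$ and $\|\check\Sigma h\|_\infty\le4\lambda(1+\rho_{i-1})$. Therefore

$$\frac{\|h\|_1^2}{4sM}\le h'\Sigma h\le4\lambda(1+\rho_{i-1})\|h\|_1+\lambda\|h\|_1^2.$$

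Since $8sM\lambda\le1$, this gives $\|h\|_1\le\rho_i$.

Finally, $\rho_N\le2\chi+2^{-N}M\sqrt s\le3\chi$. Set $\hat\Theta_j=x_N$ and symmetrize as in step 1. Then $\|\tilde\Theta-\Theta\|\le6\chi=Cs\ell/\sqrt n$. The proofs of the theorems in Appendix A use only this bound, Assumption 3 and (2.4), so they apply. **Q.E.D.**
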